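# Beyond the O(1/k) Smoothing Rate: First-order Methods for the Dantzig Selector and Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing methods solve the Dantzig selector to accuracy $\varepsilon$ with about $1/\varepsilon$ matrix-vector products. We give two methods that need fewer. The first is randomized and applies to every zero-sum game with $N$ strategies and payoffs in $[-1,1]$. It uses $\tilde O(\varepsilon^{-2/3})$ products, $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ further operations in exact arithmetic, and $\tilde O(N+\varepsilon^{-4/3})$ memory. This number of products was known, but whether it could yield a gain in running time or memory was left open. The second method is deterministic and uses the Gram structure of the Dantzig selector, at a larger polynomial cost in arithmetic. For any sensing matrix with columns of norm at most one, and given a bound $R$ on the optimal value, $k$ products yield a point whose $\ell_1$ norm is at most the optimal value and whose constraint violation is $\tilde O(R/k^2)$. We prove that this rate is optimal for deterministic methods, up to logarithmic factors.

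**Keywords:** Sparse recovery, Dantzig selector, Zero-sum games, First-order methods, Smoothing.

## 1. Introduction

**1.1. Background.** A standard estimator of a sparse signal from data $b=Ax_0+e$, where $A\in\mathbb R^{m\times n}$ and $m\le n$, is the Dantzig selector [2]:

$$(\mathrm{DS})\qquad \text{minimize }\ \|x\|_1\quad\text{subject to }\ r(x):=\|D^{-1}A^*(Ax-b)\|_\infty\le\gamma. \tag{1}$$

Here $D$ is the diagonal matrix of column norms of $A$. We assume that these norms are known and lie in $(0,1]$, and that a number $R>0$ with $R\ge\mathrm{OPT}$ is given, where OPT is the optimal value. We call $x$ an *$\varepsilon$-solution* of (DS) if

$$\|x\|_1\le \mathrm{OPT},\qquad r(x)\le\gamma+\varepsilon R. \tag{2}$$

In large problems $A$ is often a fast transform and is available only through *products*, that is, multiplications of a vector by the matrix or its adjoint.

Yu and Peng [1] designed two methods for sparse recovery from the Moreau envelope. Neither settles (DS). One solves a smoothed surrogate of the model. The other has the rate $O(\log k/k)$ for the original model, but it projects onto the feasible set, and for (DS) this projection is itself an $\ell_1$-regularized least squares problem. They attribute the slowness of (DS) in their experiments to the number of products. Two questions follow. How many products does (DS) really need? Can the rate $1/k$ be beaten with iterations as cheap as those of a smoothing method?

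As Section 4 shows, (DS) reduces to zero-sum games

$$\min_{x\in\Delta}\ \max_{y\in\Delta}\ y^*Mx,\qquad |M_{ij}|\le1, \tag{3}$$

where $\Delta$ denotes a probability simplex of the appropriate dimension. An $\varepsilon$-solution of (3) is a pair whose gap $\max_i(Mx)_i-\min_j(M^*y)_j$ is at most $\varepsilon$.

**1.2. Related first-order methods.** Nesterov's smoothing [3] and Nemirovski's mirror prox [4] solve (3) with $\tilde O(1/\varepsilon)$ products, linear work per product and linear memory. Karmarkar, O'Carroll and Sidford lowered the number of products to $\tilde O(\varepsilon^{-8/9})$ [5] and then to $\tilde O(\varepsilon^{-2/3})$ [6]. The last bound matches the deterministic lower bound of Kornowski and Shamir [7]. Randomized lower bounds are studied in [8].

The authors of [6] leave open whether running time, memory or parallel depth can also be improved. They take this up in [9] for the separating hyperplane problem, a game in which one player has Euclidean geometry. We know of no corresponding result for (3), where both players are on simplices.

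Stochastic methods [10, 11] can be faster for an explicitly stored matrix, but they rely on cheap access to its rows and columns. Improved oracle rates over $\ell_1$ balls have also been found [12, 13]. They involve Euclidean regularity constants, which for (DS) means $\|A\|^2$, a quantity that can be as large as $n$.

**1.3. Our contributions.** Let $N$ be the number of rows plus the number of columns of $M$, plus one. We prove three results.

1. A randomized method solves every game (3) with $\tilde O(\varepsilon^{-2/3})$ products, $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ further operations, $\tilde O(N+\varepsilon^{-4/3})$ memory and $\tilde O(\varepsilon^{-2/3})$ depth (Theorem 3.1). For $N\ge\varepsilon^{-4/3}$, the memory and the average work per product are nearly linear. This answers the question of [6] for zero-sum games, with randomization and in exact arithmetic.
2. A deterministic method solves (DS) with $\tilde O(\varepsilon^{-1/2})$ products, where [6] gives $\tilde O(\varepsilon^{-2/3})$ (Theorems 3.2 and 4.1). It assumes no restricted isometry property and no bound on $\|A\|$. It uses $\tilde O(n\varepsilon^{-5/2})$ further operations.
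3. Every deterministic method needs $\Omega(\varepsilon^{-1/2})$ products for (DS) in the worst case (Theorem 4.2).

Several ideas come from earlier work. Tying each iterate to several earlier ones, in order to amortize changes of the local geometry, is the idea of the prox multi-point method [6]. Learning a low-rank model from failed steps comes from [5]. Our linear solver uses multi-level sketched preconditioning [14]. Its sample is maintained, and hidden from the iterates, in the manner of [15].

The main new ingredient is a descent step for (3) that works from any point and needs one linear system. Combined with a midpoint rule, it lets all these systems share one slowly changing sample of rows and columns, so that no dense low-rank factors are stored.

**1.4. Organization.** Section 2 introduces a symmetric form of (3) and its smoothing. Section 3 develops the two methods. Section 4 applies them to (DS) and proves the lower bound. Section 5 concludes, and Appendix A contains the linear solver.

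## 2. Preliminaries

Inequalities between vectors, square roots, the product $\odot$ and the parts $q^\pm=\max\{\pm q,0\}$ are componentwise. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $w(Z)=\sum_{i\in Z}w_i$. For probability vectors we put $H(w,w')=\|\sqrt w-\sqrt{w'}\|^2$, which is convex in each argument.

Real arithmetic, comparisons, square roots, exponentials, logarithms and uniform random draws have unit cost. The notation $\tilde O$ hides powers of the logarithms of the dimensions, of $1/\varepsilon$ and of the inverse failure probability. We use Hoeffding's lemma, $\log\mathbb Ee^X\le\mathbb EX+c^2/2$ for $|X|\le c$, and the inequality

$$e^{-x}\le1-x+\tfrac23x^2\qquad(x\ge-\tfrac12). \tag{4}$$

We begin with the symmetrization of Gale, Kuhn and Tucker [16].

**Proposition 2.1.** For $M$ as in (3), let $M'=(M+2\cdot\mathbf 1\mathbf 1^*)/3$ and

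$$J=\begin{pmatrix}0&M'^*&-\mathbf 1\\-M'&0&\mathbf 1\\ \mathbf 1^*&-\mathbf 1^*&0\end{pmatrix}\in\mathbb R^{N\times N}.$$

(a) If $z=(x,y,t)\in\Delta$ and $Jz\ge-\varepsilon\mathbf 1$ with $\varepsilon\le1/100$, then $(x/\mathbf 1^*x,\ y/\mathbf 1^*y)$ is a $144\varepsilon$-solution of (3).

(b) If $M=U_2^*U_1$, where the columns of $U_1,U_2$ have norm at most 1, then $J/4=F^*\Omega F$. Here $F(x,y,t)=2^{-1/2}(U_1x,U_2y,\mathbf 1^*x,\mathbf 1^*y,t)$ has columns of norm at most 1, and $\Omega$ is a sparse skew-symmetric matrix with $\|\Omega\|\le1$.

**Proof:** Put $X=\mathbf 1^*x$ and $Y=\mathbf 1^*y$. The hypothesis of (a) reads $M'^*y\ge(t-\varepsilon)\mathbf 1$, $M'x\le(t+\varepsilon)\mathbf 1$ and $X\ge Y-\varepsilon$. The entries of $M'$ lie in $[1/3,1]$, so $t\le Y+\varepsilon$ and $X\le3(t+\varepsilon)$. Hence $1\le5Y+7\varepsilon$, and $X,Y\ge1/6$. The gap for $M'$ is at most $(t+\varepsilon)/X-(t-\varepsilon)/Y\le48\varepsilon$, and the gap for $M$ is three times as large.

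For (b), take $\Omega$ block diagonal with the blocks

$$\frac16\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad\frac12\begin{pmatrix}0&2/3&-1\\-2/3&0&1\\1&-1&0\end{pmatrix}.\qquad\sharp$$

It therefore suffices to treat the following problem, with $N\ge3$ and $0<\varepsilon\le1/100$:

$$\text{find } z\in\Delta\text{ with }Jz\ge-\varepsilon\mathbf 1,\qquad\text{where } J^*=-J,\ |J_{ij}|\le1. \tag{5}$$

**Definition 2.2 (smoothed objective).** For $P\in\mathbb R^N$, let

$$\Psi(P)=\log\sum_ie^{-(JP)_i}-\varepsilon\mathbf 1^*P,\qquad w_i(P)=\frac{e^{-(JP)_i}}{\sum_je^{-(JP)_j}}.$$

The function $\Psi$ is convex and 2-Lipschitz in $\|\cdot\|_1$, with $\Psi(0)=\log N$ and

$$\Psi(P+p)-\Psi(P)=\log\sum_iw_i(P)e^{-(Jp)_i}-\varepsilon\mathbf 1^*p. \tag{6}$$

If $P\ge0$ and $\Psi(P)\le0$, then $P\ne0$ and $P/\mathbf 1^*P$ solves (5).

**Proposition 2.3.** For all $P,P'$,

$$H\big(w(P),w(P')\big)\le\Psi(P)+\Psi(P')-2\Psi\big(\tfrac12(P+P')\big). \tag{7}$$

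**Proof:** With $c=\sum_i\sqrt{w_i(P)w_i(P')}$, the left side is $2(1-c)$ and the right side is $-2\log c$. ♯

## 3. Efficient first-order methods based on the smoothed objective

### 3.1. The common outer iteration

A *$\delta$-step* maps $P\ge0$ to some $P'\ge0$ with $\Psi(P')\le\Psi(P)-\delta$. The two methods use different $\delta$-steps in the same scheme.

> **Algorithm 1** (descent with midpoints). Set $P_0=0$. For $k=1,2,\dots$:
>
> 1. Obtain $P$ from $P_{k-1}$ by a $\delta$-step.
> 2. While $\Psi(P)>0$ and there is an $l\ge0$ such that $2^l$ divides $k$ and $\Psi(\frac12(P+P_{k-2^l}))\le\Psi(P)-\delta$, replace $P$ by this midpoint.
> 3. Set $P_k=P$. If $\Psi(P_k)\le0$, return $P_k/\mathbf 1^*P_k$.

There are at most $T=\lceil\delta^{-1}\log N\rceil$ steps and replacements in total. Let $\ell=1+\lceil\log_2T\rceil$. For each $l<\ell$ we store only the last iterate whose index is divisible by $2^l$, together with its image under $J$. A midpoint test then costs $O(N)$ operations and no product.

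For the iterates with $\Psi(P_k)>0$, put $w^k=w(P_k)$. Define *lazy weights* by $u^0=w^0$ and

$$u^k_i=\begin{cases}u_i^{k-1},&\text{if }\ \frac12u^{k-1}_i\le w^k_i\le2u^{k-1}_i,\\ w^k_i,&\text{otherwise.}\end{cases}$$

Thus $\frac12u^k\le w^k\le2u^k$. The midpoints keep the total movement of these weights small.

**Lemma 3.1.** Let $\Gamma=36\ell^2\log N$. At any stage of Algorithm 1,

$$\sum_k\|u^k-u^{k-1}\|_1\le\Gamma,\qquad\sum_i\max_kw^k_i\le2(1+\Gamma).$$

**Proof:** Call $[k-2^l,k]$ a dyadic interval of level $l$ if $2^l$ divides $k$ and $\Psi(P_k)>0$. For such an interval, the stopping rule of line 2 and (7) give

$$H(w^{k-2^l},w^k)\le\Psi(P_{k-2^l})-\Psi(P_k)+2\delta\le3\big(\Psi(P_{k-2^l})-\Psi(P_k)\big).$$

The right side telescopes on each level. So the sum of the left sides over all dyadic intervals is at most $3\ell\log N$.

Fix $i$, and let $0=k_0<k_1<\cdots$ be the times at which $u_i$ is set. If two positive numbers differ by a factor of at least 2, then $|a-b|\le6(\sqrt a-\sqrt b)^2$. Split each $[k_{j-1},k_j]$ into at most $2\ell$ dyadic intervals. No interval is used for two values of $j$, so the Cauchy–Schwarz inequality gives

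$$\sum_k|u_i^k-u_i^{k-1}|\le12\ell\sum_{[a,b]\text{ dyadic}}\Big(\sqrt{w_i^a}-\sqrt{w_i^b}\Big)^2.$$

Summing over $i$ proves the first bound. The second follows from $w^k\le2u^k$. ♯

### 3.2. The first method: nearly linear work per product

Set

$$\alpha=\varepsilon^{1/3},\qquad\mu=\alpha^2/2500,\qquad\delta=10^{-8}\alpha^2,\qquad h=\varepsilon\delta/(4N).$$

> **Algorithm 2** (a step from $P=P_k$, with $w=w^k$ and $u=u^k$).
>
> 1. Compute $g=Jw$. Let $\theta$ be the smallest of $\alpha,2\alpha,4\alpha,\dots$ for which $Z=\{i:g_i>\theta\}$ has $w(Z)\le\mu$. Put $\lambda=1/(10\theta)$. Obtain $\bar w$ from $w$, and $v$ from $2u$, by setting the coordinates in $Z$ to zero.
> 2. If $g_j<-\alpha$ for some $j$, return $P+\alpha e_j$.
> 3. Otherwise solve
> $$q=\lambda(\bar w-v\odot Jq). \tag{8}$$
> 4. Draw $\tau$ uniformly from $[0,h)$. Obtain $\tilde q$ by rounding each coordinate of $q$ down to the grid $\tau+h\mathbb Z$. Return
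> $$P+\frac{\tilde q^{\,+}}{4(1+\lambda^2|\langle\bar w,J\tilde q\rangle|)}.$$

With $V=\operatorname{diag}(v)$, the matrix $VJ$ has the same eigenvalues as the skew-symmetric matrix $V^{1/2}JV^{1/2}$. Hence (8) has a unique solution. The rounding serves only to make the iterates independent of the random sample used by the linear solver.

**Lemma 3.2.** Algorithm 2 is a $\delta$-step for every value of $\tau$.

**Proof:** If line 2 applies, then (6), skew-symmetry and Hoeffding's lemma bound the change of $\Psi$ by $\alpha g_j+\alpha^2/2\le-\alpha^2/2$.

Now suppose $g\ge-\alpha\mathbf 1$. Then $\lambda g_i\ge-1/10$ for all $i$, and $\lambda g_i\le1/10$ exactly when $i\notin Z$. Also $\bar w\le v\le4\bar w$ and $\lambda\mu\le1/200$, and $q$ vanishes on $Z$. Put

$$\xi=Jq,\qquad E=\sum_iv_i\xi_i^2,\qquad s=\lambda^2E,\qquad t=\frac1{4(1+s)}.$$

Since $\langle q,\xi\rangle=0$, equation (8) gives $\langle\bar w,\xi\rangle=E$. By Cauchy–Schwarz, $E\le\sqrt E$, so $E\le1$. Likewise $\|v\odot\xi\|_1\le2\sqrt E$. Therefore

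$$\|q\|_1\le3\lambda,\qquad\|\xi-\lambda g\|_\infty\le\lambda\mu+2\sqrt s. \tag{9}$$

We claim that

$$\Psi(P+tq^+)\le\Psi(P)-\mu/24000. \tag{10}$$

*Case 1: $s\le10^{-4}$.* By (9), $\|\xi-\lambda g\|_\infty\le1/40$. Thus $|\xi_i|\le1/8$ off $Z$ and $\xi_i\ge3/40$ on $Z$. In particular $q\ge\lambda\bar w/2\ge0$ and $\mathbf 1^*q\ge\lambda/4$. By (4),

$$\sum_iw_ie^{-\xi_i}\le1-E+\tfrac23E-\tfrac1{20}w(Z).$$

By (6), the full step $q$ decreases $\Psi$ by at least

$$E/3+w(Z)/20+\varepsilon\lambda/4.$$

If $\theta=\alpha$, the last term equals $\alpha^2/40$. If $\theta>\alpha$, then $\{i:g_i>\theta/2\}$ has weight greater than $\mu$, and $\xi_i\ge1/40$ on this set. Hence $E\ge(\mu-w(Z))/1600$. In both situations the decrease is at least $\mu/4800$. Since $1/5\le t\le1$, convexity gives (10).

*Case 2: $s>10^{-4}$.* The inequality $(a-b)^+\le a^2/(4b)$, valid for $b>0$, yields

$$\|q^-\|_1=\lambda\sum_{i\notin Z}(v_i\xi_i-w_i)^+\le\lambda E\le\sqrt s.$$

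Let $\zeta=Jq^+=\xi+Jq^-$. Off $Z$ we have $(J\bar w)_i\le\theta+\mu$. Together with (9), this gives

$$\langle\bar w,\zeta\rangle=E-\langle q^-,J\bar w\rangle\ge\tfrac45E,\qquad\sum_i\bar w_i\zeta_i^2\le2E+2\lambda^2E^2=2E(1+s),$$

$$\zeta_i\ge-\tfrac15-3\sqrt s\ge-2(1+s)\quad\text{for all }i.$$

Thus $t\zeta_i\ge-1/2$. Using (4) off $Z$ and $e^{1/2}\le2$ on $Z$, we get

$$\sum_iw_ie^{-t\zeta_i}\le1-\tfrac45tE+\tfrac13tE+\mu\le1-\tfrac25tE+\mu.$$

Since $\lambda^{-2}\ge100\alpha^2$, we have $tE=s/(4\lambda^2(1+s))\ge\alpha^2/500=5\mu$. The decrease is at least $\mu$, which proves (10).

Finally, $\|\tilde q-q\|_1\le\varepsilon\delta/4$. The map $E\mapsto1/(4(1+\lambda^2|E|))$ is $(\lambda^2/4)$-Lipschitz, and $\lambda^3\le1/\varepsilon$. By (9), the step actually taken differs from $tq^+$ in $\ell_1$ norm by at most $(\frac14+\frac34\lambda^3)\varepsilon\delta/4\le\delta/4$. This changes $\Psi$ by at most $\delta/2$, whereas $\mu/24000=5\delta/3$. ♯

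The next lemma, proved in Appendix A, bounds the cost of all the systems (8) together.

**Lemma 3.3.** With probability at least $7/10$, a complete run of Algorithm 1 with the step of Algorithm 2 can be carried out using $\tilde O(\varepsilon^{-2/3})$ products with $J$, $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ further operations, $\tilde O(N+\varepsilon^{-4/3})$ stored numbers and $\tilde O(\varepsilon^{-2/3})$ depth.

**Theorem 3.1.** Let $\varepsilon,\eta\in(0,1)$. A randomized method finds an $\varepsilon$-solution of any game (3) with probability at least $1-\eta$. It accesses $M$ only through $\tilde O(\varepsilon^{-2/3})$ products. Apart from these, it uses

$$\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})\ \text{ operations}\quad\text{and}\quad\tilde O(N+\varepsilon^{-4/3})\ \text{ stored numbers}.$$

Its parallel depth is $\tilde O(\varepsilon^{-2/3})$ when a product counts as one step.

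**Proof:** Apply Lemmas 3.2 and 3.3 to the matrix $J$ of Proposition 2.1, with accuracy $\varepsilon/144$. Abort a run if it exceeds the bounds of Lemma 3.3. Success is certified by $\Psi(P)\le0$, so $O(\log(2/\eta))$ independent runs suffice. ♯

### 3.3. The second method: games with Gram structure

Suppose now that $J=F^*\Omega F$, where $F\in\mathbb R^{d\times N}$ has columns $f_i$ of norm at most 1, $\Omega^*=-\Omega$ and $\|\Omega\|\le1$. Set

$$\rho=\sqrt\varepsilon/25,\qquad\delta=\rho/2.$$

The method keeps a subspace $\mathcal L\subseteq\mathbb R^d$, initially $\{0\}$, which only grows during the whole run. Let $Q$ be the orthogonal projector onto $\mathcal L^\perp$, and let

$$\hat J=J-F^*Q\Omega QF.$$

This matrix is skew-symmetric, with entries in $[-2,2]$. If the columns of $Y$ are an orthonormal basis of $\mathcal L$, then

$$\Omega-Q\Omega Q=YY^*\Omega+\Omega YY^*-YY^*\Omega YY^*.$$

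So $\hat J$ is known explicitly from $F^*Y$, $F^*\Omega Y$ and $Y^*\Omega Y$, and adding a vector to $\mathcal L$ costs $O(1)$ products.

For the current $w=w(P)$, define the model

$$\psi(p)=\log\sum_iw_ie^{-(\hat Jp)_i}-\varepsilon\mathbf 1^*p,$$

and let $\hat w(p)$ be the probability vector proportional to $(w_ie^{-(\hat Jp)_i})_i$. Proposition 2.3 holds for $\psi$ and $\hat w$, with the same proof.

> **Algorithm 3** (a step from $P$). Add $Fw$ to $\mathcal L$. Then repeat the following attempt.
>
> 1. From $p^0=0$, iterate $p^{j+1}=p^j+\frac\varepsilon4\hat w(p^j)$ until $\psi(p^j/2)\le-\rho$. Put $p=p^j/2$.
> 2. If $\Psi(P+p)\le\Psi(P)-\delta$, return $P+p$.
> 3. Otherwise add $QFp$ and $g=Q\Omega QFp$ to $\mathcal L$.

Line 1 uses no products, so each attempt uses $O(1)$ of them.

**Lemma 3.4.** Line 1 stops after $O(\varepsilon^{-3/2})$ iterations, and

$$0<\mathbf 1^*p\le3\rho/\varepsilon,\qquad H(p/\mathbf 1^*p,\,w)\le4\rho,\qquad H(\hat w(p),w)\le4\rho.$$

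**Proof:** We have $\langle\hat w,\hat J\hat w\rangle=0$. By Hoeffding's lemma, each iteration changes $\psi$ by at most $\varepsilon^2/8-\varepsilon^2/4$. Thus $\psi(p^i)\le-\frac\varepsilon2\mathbf 1^*p^i$, and convexity gives $\psi(p^i/2)\le-\frac\varepsilon4\mathbf 1^*p^i$. The loop therefore stops at some $j\ge1$ with $\mathbf 1^*p^{j-1}<4\rho/\varepsilon$. Since $\mathbf 1^*p^i=i\varepsilon/4$, this bounds both $j$ and $\mathbf 1^*p$ as claimed.

For $i<j$, inequality (7) gives $H(\hat w(p^i),w)\le\psi(p^i)-2\psi(p^i/2)\le2\rho$. The vector $p/\mathbf 1^*p$ is the average of these $\hat w(p^i)$, so it satisfies the same bound.

Next, $p=\frac23(p/2)+\frac13p^j$ and $\psi(p^j)\le0$, so $\psi(p/2)\ge\frac32\psi(p)$. By (7), $H(\hat w(p),w)\le-2\psi(p)$. As $\psi$ is 3-Lipschitz in $\|\cdot\|_1$ and $\varepsilon\le1/100$, we have $\psi(p)\ge\psi(p^{j-1}/2)-3\varepsilon/8\ge-2\rho$. ♯

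Call a vector $y$ *light* if $\sum_iw_i\langle f_i,y\rangle^2\le\rho\|y\|^2$.

**Lemma 3.5.** If $QFp$ and $g$ are both light, the attempt succeeds.

**Proof:** Let $y\in\mathcal L^\perp$ be light, and let $z\in\Delta$ satisfy $H(z,w)\le4\rho$. Put $c=F^*y$. Then $\|c\|_\infty\le\|y\|$, and $\langle w,c\rangle=0$ because $Fw\in\mathcal L$. The triangle and Cauchy–Schwarz inequalities give

$$\|\sqrt z\odot c\|\le3\sqrt\rho\,\|y\|,\qquad|\langle Fz,y\rangle|\le\|\sqrt z-\sqrt w\|\,\|(\sqrt z+\sqrt w)\odot c\|\le8\rho\|y\|. \tag{11}$$

Take $z=p/\mathbf 1^*p$ and $y=QFz$. Then $\|QFz\|\le8\rho$, and so $\|g\|\le24\rho^2/\varepsilon\le1/25$.

Now take $z=\hat w(p)$ and $y=g$. Since $Jp=\hat Jp+F^*g$, relations (6), (4) and (11) yield

$$\Psi(P+p)-\Psi(P)=\psi(p)+\log\sum_i\hat w_i(p)e^{-\langle f_i,g\rangle}\le-\rho+8\rho\|g\|+6\rho\|g\|^2\le-\rho/2.\qquad\sharp$$

**Theorem 3.2.** Let $\varepsilon\in(0,1)$ and $M=U_2^*U_1$, where $U_1,U_2$ have $d$ rows and columns of norm at most 1. A deterministic method finds an $\varepsilon$-solution of (3) with $\tilde O(\varepsilon^{-1/2})$ products with $U_1$ and $U_2$, and $\tilde O((N+d)\varepsilon^{-5/2})$ further operations.

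**Proof:** By Proposition 2.1, it suffices to run Algorithm 1 with the step of Algorithm 3 on $J/4$, with accuracy $\varepsilon/576$. At most $T$ attempts succeed.

By Lemma 3.5, each failed attempt provides a unit vector that is not light, is orthogonal to the old $\mathcal L$, and lies in the new $\mathcal L$. The vectors from different failures are therefore orthonormal. Each of them satisfies $y^*\Sigma y>\rho$, where

$$\Sigma=\sum_i\Big(\max_kw_i^k\Big)f_if_i^*.$$

Lemma 3.1 gives $\operatorname{trace}\Sigma\le2(1+\Gamma)$. Hence at most $2(1+\Gamma)/\rho$ attempts fail.

Thus the number of attempts and $\dim\mathcal L$ are both $\tilde O(\varepsilon^{-1/2})$. Each attempt makes $O(\varepsilon^{-3/2})$ evaluations of the model, at $O((N+d)(1+\dim\mathcal L))$ operations each. ♯

## 4. Complexity of the Dantzig selector

### 4.1. Upper bounds

**Theorem 4.1.** Under the assumptions of Section 1.1, and for $\varepsilon,\eta\in(0,1)$, an $\varepsilon$-solution of (DS) can be computed

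(a) with probability at least $1-\eta$, using $\tilde O(\varepsilon^{-2/3})$ products with $A$, $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ further operations and $\tilde O(n+\varepsilon^{-4/3})$ stored numbers;

(b) deterministically, using $\tilde O(\varepsilon^{-1/2})$ products with $A$ and $\tilde O(n\varepsilon^{-5/2})$ further operations.

**Proof:** Let $\bar A=[AD^{-1},-AD^{-1}]$ and $c_j=\max\{-(\bar A^*b)_j-\gamma,\,-R\}$. Since a feasible point of $\ell_1$ norm at most $R$ exists, $|c_j|\le R$. For $t\in[0,R]$, put

$$U_1=\frac1{\sqrt2}\begin{pmatrix}(t/R)[A,-A]\\ \mathbf 1^*\end{pmatrix},\qquad U_2=\frac1{\sqrt2}\begin{pmatrix}\bar A\\ c^*/R\end{pmatrix},\qquad M_t=U_2^*U_1.$$

The columns of $U_1,U_2$ have norm at most 1, so Theorems 3.1 and 3.2 both apply to $M_t$.

As $\xi$ ranges over $\Delta$, the point $x=t[I,-I]\xi$ ranges over the $\ell_1$ ball of radius $t$, and $2RM_t\xi=\bar A^*Ax+c$. The largest entry of this vector is at least $r(x)-\gamma$, and it is nonpositive when $x$ is feasible.

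Solve the game $M_t$ to accuracy $\varepsilon/4$, and accept $t$ if the resulting $x$ has $r(x)\le\gamma+\varepsilon R/2$. Every $t\ge\mathrm{OPT}$ is accepted. After $O(\log(2/\varepsilon))$ games, bisection gives $t_-\le\mathrm{OPT}$ and an accepted $t_+$ with $0<t_+-t_-\le\varepsilon R/2$. Multiply the point found for $t_+$ by $t_-/t_+$. Since $r$ is 1-Lipschitz in $\|\cdot\|_1$, the result satisfies (2). In (a), divide $\eta$ among the games. ♯

For the partial DCT matrices used in [1], part (a) gives total time $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$, against $\tilde O(n/\varepsilon)$ for smoothing.

### 4.2. A lower bound

**Theorem 4.2.** For every deterministic method that uses at most $k$ products, there is an instance of (DS) with $n=16(k+1)$, unit columns and $R=1$ on which its output is not an $\varepsilon$-solution for any $\varepsilon<1/(240(k+1)^2)$.

**Proof:** We embed a linear system in (DS) and then apply the usual resisting oracle argument.

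*The instance.* Let $L=2k+2$ and $s=2L$. For orthonormal $v_1,\dots,v_L\in\mathbb R^s$, define an orthogonal matrix $W$ by $Wv_i=v_{i+1}$ for $i<L$, $Wv_L=-v_1$, and $W=I$ on the orthogonal complement. Put $x^\natural=s^{-1}\sum_iv_i$. Then $\|x^\natural\|_1\le1$ and $(I-W)x^\natural=2v_1/s$.

The matrix $A$ has the following $4s$ unit columns in $\mathbb R\times\mathbb R\times\mathbb R^s\times\mathbb R^s$:

$$a_i^\pm=\Big(0,\ \tfrac45,\ \pm\tfrac3{10}(I-W)e_i,\ \pm\tfrac3{10}(I+W)e_i\Big),\qquad c_i^\pm=\Big(\tfrac27,\ \tfrac37,\ \pm\tfrac67e_i,\ 0\Big).$$

Let $b=(7,\,0,\,\frac3{10}(I-W)x^\natural,\,0)$ and $\gamma=2-\frac{12}{35}$.

For a coefficient vector $x$, let $\hat x_i$ be the coefficient of $a_i^+$ minus that of $a_i^-$. Some convex combination of the $a_i^\pm$ has $\hat x=x^\natural$. Its residual $b-Ax$ has inner product $\gamma$ with each $c_i^\pm$, and inner product at most $1<\gamma$ in absolute value with each $a_i^\pm$. Hence $\mathrm{OPT}\le1$.

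*Reduction to a linear system.* Let $x$ be an $\varepsilon$-solution. Let $\nu$ be the $\ell_1$ norm of its coefficients on the $c_i^\pm$, and let $y$ be the third block of $b-Ax$. The vector $(\frac27,\frac37,0,0)$ has inner product $\frac{12}{35}$ with each $a_i^\pm$, and $\frac{13}{49}\le\frac{12}{35}-\frac1{13}$ with each $c_i^\pm$. Since $\|x\|_1\le1$,

$$\gamma+\varepsilon\ge\max_{i,\pm}\langle c_i^\pm,b-Ax\rangle\ge\gamma+\tfrac1{13}\nu+\tfrac67\|y\|_\infty.$$

It follows that

$$\|(I-W)(x^\natural-\hat x)\|_\infty\le\tfrac{10}3\big(\|y\|_\infty+\tfrac67\nu\big)\le42\varepsilon. \tag{12}$$

*The oracle.* Fix $v_1$, which determines $b$. Each product with $A$ or $A^*$ can be answered from $Wf$ or $W^*f$, for one vector $f$ determined by the query.

At the $j$th query, choose $v_{j+1}$ and $v_{L+1-j}$ orthonormal, and orthogonal to the earlier $v_i$ and to all vectors $f$ so far, including the current one. The answer is then determined by the vectors already chosen. After $k$ queries, only $v_{k+2}$ remains. Choose it in the same way, and also orthogonal to the output $\hat x$. These choices are possible because $L+k+1\le s$.

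Let $d_i=\langle x^\natural-\hat x,v_i\rangle$, so that $d_{k+2}=1/s$. The coordinates of $(I-W)(x^\natural-\hat x)$ along the $v_i$ are $d_1+d_L$ and $d_i-d_{i-1}$ for $2\le i\le L$. A signed sum of these equals $2d_{k+2}$. Hence this vector has Euclidean norm at least $2/(s\sqrt L)$, and maximum norm at least $2\sqrt2/s^2$. Together with (12), this gives $\varepsilon\ge1/(240(k+1)^2)$. ♯

## 5. Conclusions

For sensing matrices with normalized columns, the optimal deterministic rate for the Dantzig selector is $1/k^2$ in the number of products, up to logarithmic factors. With randomization, the rate $k^{-3/2}$ can be reached for every bounded zero-sum game, with nearly linear memory and average work per product as long as $k^2\le N$.

We have not shown that the rate $1/k^2$ can be combined with nearly linear work per product, and Theorem 4.2 does not cover randomized methods. The analysis is in exact arithmetic and its constants are large, so we make no claim about practical speed.

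## Appendix A

Here we prove Lemma 3.3. Call a run of Algorithms 1 and 2 in which (8) is solved exactly an *ideal run*. It depends only on the shifts $\tau$. In parts 1–3 we fix these shifts and consider the systems of the ideal run. Part 4 shows that the computed run coincides with it with good probability.

**1. Sampling.** Let $\kappa=10\alpha^{-2}\log(80NT)$. At the start, draw independent numbers $\sigma_{1i},\sigma_{2i}$ uniformly from $(0,1]$, for $1\le i\le N$. For the current $v$, put

$$\pi_i=\min\{1,\kappa v_i\},\qquad S_a=\{i:\sigma_{ai}\le\pi_i\}\quad(a=1,2).$$

Let $\Pi_a$ have the rows $e_i^*/\sqrt{\pi_i}$ for $i\in S_a$.

We use the matrix Bernstein inequality [17]. If $Y_i$ are independent centered symmetric matrices of order at most $N$, with $\|Y_i\|\le c$ and $\|\sum_i\mathbb EY_i^2\|\le c$, it gives $\Pr(\|\sum_iY_i\|\ge1/2)\le2Ne^{-1/(10c)}$.

Let $X$ be independent of $\Pi_a$, with at most $N$ columns and with rows $x_i^*$ satisfying $\|x_i\|^2\le\alpha^{-2}v_i$. Put $y_i=(I+X^*X)^{-1/2}x_i$, so that $\sum_iy_iy_i^*\preceq I$. For $0<\pi_i<1$, put $Y_i=(1_{i\in S_a}/\pi_i-1)y_iy_i^*$. The remaining rows cause no sampling error. The hypotheses hold with $c=1/(\kappa\alpha^2)$. Thus, except with probability $1/(40T)$,

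$$\tfrac12(I+X^*X)\preceq I+X^*\Pi_a^*\Pi_aX\preceq\tfrac32(I+X^*X). \tag{13}$$

Define

$$B=\lambda V^{1/2}JV^{1/2},\qquad C=\Pi_1B,\qquad G=C\Pi_2^*.$$

We apply (13) four times in each iteration.

- For $X=\sqrt v$ and $a=1,2$, it gives $\sum_{i\in S_a}v_i/\pi_i\le7$, because $\|v\|_1\le4$. Hence $|S_a|\le7\kappa$.
- It applies to $X=B$ with $a=1$, since the squared row norms are at most $4\lambda^2v_i$.
- Conditionally on $\Pi_1$, it applies to $X=C^*$ with $a=2$, since the squared row norms are then at most $7\lambda^2v_i$.

With probability at least $9/10$, all these inequalities hold in all iterations.

**2. Solving one system.** Let $K=I+B^*B$. Since $B$ is skew-symmetric, the solution of (8) is

$$q=\lambda V^{1/2}K^{-1}(I-B)f,$$

where $f_i=\bar w_i/\sqrt{v_i}$ off $Z$ and $f_i=0$ on $Z$. Here $\|f\|\le1$ and $\|B\|\le4\lambda$.

Recall a property of Richardson iteration. Suppose $\mathcal K\succ0$ and $\frac12\mathcal K^{-1}\preceq\mathcal W\preceq3\mathcal K^{-1}$. Then $j$ steps of $x\leftarrow x+\frac13\mathcal W(y-\mathcal Kx)$, started at zero, apply to $y$ a symmetric matrix $\mathcal W_j$ with

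$$(1-(5/6)^j)\,\mathcal K^{-1}\preceq\mathcal W_j\preceq\mathcal K^{-1}.$$

This follows by diagonalizing $\mathcal K^{1/2}\mathcal W\mathcal K^{1/2}$.

First take $\mathcal K=I+CC^*$ and $\mathcal W=(I+GG^*)^{-1}$, as (13) allows, and choose $j$ with $(5/6)^j\le1/(1+16\lambda^2)$. The identity $(I+C^*C)^{-1}=I-C^*(I+CC^*)^{-1}C$ and (13) give

$$\tfrac23K^{-1}\preceq(I+C^*C)^{-1}\preceq I-C^*\mathcal W_jC\preceq(I+C^*C)^{-1}+(5/6)^jI\preceq3K^{-1}.$$

So $I-C^*\mathcal W_jC$ can precondition a second Richardson iteration, for $K$. After $O(\log(N/\varepsilon))$ steps of it, we obtain $\hat q$ with

$$\|\hat q-q\|_1\le h/(10T). \tag{14}$$

A product with $B$ or $C$ needs one product with $J$ and $O(N)$ operations. Hence, given $(I+GG^*)^{-1}$, one system costs $\tilde O(1)$ products and $\tilde O(N+\kappa^2)$ operations.

**3. Maintaining the small inverse.** The entries of $G$ are $\lambda\sqrt{v_i/\pi_i}\,J_{ij}\sqrt{v_j/\pi_j}$, for $i\in S_1$ and $j\in S_2$. Pad $G$ with zeros to order $\lceil7\kappa\rceil$. Since $\alpha\le\theta\le2$, there are $O(\log(1/\varepsilon))$ possible values of $\lambda$. For each of them we store the inverse of

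$$\begin{pmatrix}I&-G\\G^*&I\end{pmatrix}.$$

This matrix is invertible for every $G$, and the upper left block of its inverse is $(I+GG^*)^{-1}$.

An *update* is needed when $v_i$ changes and $i$ belongs to the old or the new $S_a$. We first delete all affected rows and columns, and then insert the new ones. The single product $Je_i$ supplies both row $i$ and column $i$ of $J$. Each deletion or insertion has rank at most two, so the Woodbury formula handles an update in $\tilde O(\kappa^2)$ operations.

Let $v^k$ be the vector $v$ formed at $P_k$, and let $v^{-1}=0$. Since $\|2u^k-v^k\|_1\le4\mu$, Lemma 3.1 gives

$$\sum_k\|v^k-v^{k-1}\|_1\le4+2\Gamma+8\mu T=\tilde O(1).$$

Whenever a coordinate changes from $a$ to $b$, either one of these values is zero or their ratio exceeds 2. Hence $\max\{a,b\}\le2|a-b|$. For each of the two samples, the change causes an update with probability at most $2\kappa|a-b|$.

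The expected number of updates, including the initial construction, is therefore $\tilde O(\kappa)$. By Markov's inequality, the actual number is $\tilde O(\kappa)$ with probability at least $9/10$.

**4. Agreement with the ideal run.** The implementation rounds $\hat q$ in place of $q$. For any one system of the ideal run, both vectors are determined by the earlier shifts and the $\sigma_{ai}$. They are thus independent of the current shift.

When (14) holds, their roundings differ with probability at most $\|\hat q-q\|_1/h\le1/(10T)$. So with probability at least $7/10$, the events of parts 1 and 3 hold and all roundings agree. By induction, the computed run then equ the ideal run.

There are $T=\tilde O(\varepsilon^{-2/3})$ iterations at most, and $\tilde O(\kappa)=\tilde O(\varepsilon^{-2/3})$ updates. Each of these, and each midpoint replacement, takes $\tilde O(1)$ products, $\tilde O(N+\kappa^2)$ operations and $\tilde O(1)$ depth. The rounding can be done by bisection within these bounds. Only $\tilde O(1)$ vectors of length $N$ and $\tilde O(1)$ matrices of order $O(\kappa)$ are stored. ♯
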